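# Tuned SGD Is Exact Bayesian Inference in High-Dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) with a constant learning rate never settles, and Mandt, Hoffman and Blei proposed tuning it so that its fluctuations imitate the posterior. Their analysis, like its rigorous successors, treats nearly Gaussian posteriors. We study linear regression with a general smooth prior and a number of parameters proportional to the number of observations, where the posterior is not Gaussian. For Gaussian designs, we prove that preconditioned SGD with batch size one and no injected noise has asymptotically exact posterior marginals. The required learning rate is unique, and SGD finds it by monitoring its own training loss. The number of passes does not grow with the dimension. A Nesterov look-ahead can replace the preconditioner, so that linear memory suffices. Simultaneous gradient steps on hyperparameters approach stationarity for the exact marginal likelihood. For Gaussian priors, we also give a finite-sample result that needs no assumption on the distribution of the design.

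## 1 Introduction

Run with a constant learning rate, SGD is a Markov chain whose only randomness is the choice of minibatches. Mandt, Hoffman and Blei (2016) asked whether this randomness can do the work of a posterior sampler. They modeled SGD as an Ornstein–Uhlenbeck process and derived the learning rate and preconditioner that bring its stationary distribution closest to the posterior. They also suggested learning hyperparameters in the same run.

That model assumes Gaussian gradient noise, a constant noise covariance, infinitesimal steps and a quadratic loss. It is justified when the number of observations $N$ grows and the dimension $D$ stays fixed (Negrea et al., 2022). In that limit, however, a Laplace approximation is already correct.

The harder case is $D$ proportional to $N$. The prior then matters, the posterior is not Gaussian, and even mean-field variational inference is inconsistent (Celentano et al., 2023). All four modeling assumptions fail. For instance, a single SGD step moves the fitted value of the visited example by an amount comparable to its posterior standard deviation.

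We show that the proposal nevertheless becomes exact in this regime, provided the gradient noise is measured along the iterates and not at the optimum. Our contributions are as follows.

- We couple SGD on a finite data set with a nonlinear Langevin diffusion (Theorem 1). The prior need not be convex or separable.
- We show that the stationary distribution of constant SGD matches the posterior at one explicit learning rate and at no other (Theorem 2). An online rule finds this rate, and reaches error $\eta$ in $O(\log(1/\eta))$ passes (Theorem 3).
- We obtain the same guarantee with $O(D)$ memory and $O(D)$ work per step (Theorem 4).
- We show that learning hyperparameters alongside SGD optimizes the true marginal likelihood, with no variational gap in the limit (Theorem 5).

These results require a Gaussian likelihood and rotationally invariant data. They measure error per coordinate and give no rate in $N$.

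Section 2 states the diffusion limit, and Section 3 applies it to inference. Section 4 treats Gaussian posteriors at finite $N$, and Section 5 discusses related work. The appendix proves the diffusion limit.

## 2 The Continuous-Time Limit in High Dimension

### 2.1 Problem setup

Let $X\in\mathbb R^{N\times D}$ have rows $x_i$, let $y\in\mathbb R^N$, and put $G=X^\top X$. With unit noise variance and negative log-prior $R$, the posterior is
$$\pi(\theta)\propto e^{-U(\theta)},\qquad U(\theta)=\tfrac12|X\theta-y|^2+R(\theta).$$
At step $t$ we draw $i_t$ uniformly from $\{1,\dots,N\}$, independently of the past. Preconditioned SGD is
$$\theta_{t+1}=\theta_t-\epsilon_tG^{-1}\hat g_t,\qquad \hat g_t=Nx_{i_t}(x_{i_t}^\top\theta_t-y_{i_t})+\nabla R(\theta_t).\tag{1}$$

We consider a sequence of problems with $N\to\infty$ and a fixed constant $\Lambda\ge1$. Constants $C$ depend only on $\Lambda$. Constants $C_T$ may also depend on the number of passes $T$.

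**Assumption 1 (orientation).** $(X,y)=(OX_0,Oy_0)$, where $(X_0,y_0)$ is deterministic and $O$ is a Haar-distributed $N\times N$ orthogonal matrix. Note that $G$, $U$ and $\pi$ do not depend on $O$.

**Assumption 2 (scaling).** $D\ge N/\Lambda$, $\ \Lambda^{-1}I\preceq G\preceq\Lambda I$, $\ |y|^2\le\Lambda N$, and $\min_\theta|X\theta-y|^2\ge N/\Lambda$.

**Assumption 3 (smooth prior).** $R$ is $C^2$, with $\|\nabla^2R\|\le\Lambda$ and $|\nabla R(0)|^2\le\Lambda N$.

**Assumption 4 (mixing).** $\mathbb E_\pi|\theta|^2\le\Lambda N$, and $\pi$ satisfies the log-Sobolev inequality $\mathrm{KL}(\nu\|\pi)\le\frac\Lambda2\mathbb E_\nu|\nabla\log(\nu/\pi)|^2$.

Assumption 4 implies $W_2^2(\nu,\pi)\le2\Lambda\,\mathrm{KL}(\nu\|\pi)$, where $W_2$ is the Wasserstein distance. It also implies a Poincaré inequality with constant $\Lambda$, and hence bounded central moments for Lipschitz functions. If $R$ is convex, Assumption 4 follows from Assumptions 2 and 3 after enlarging $\Lambda$. See Bakry et al. (2014) for these facts.

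The main example has independent rows $x_i\sim\mathcal N(0,\Omega/N)$ and $y=X\theta^\star+\mathcal N(0,I)$. Here $N/D\to\alpha\in(1,\infty)$, the eigenvalues of $\Omega$ are bounded above and below, and $|\theta^\star|^2=O(N)$. The law of $(X,y)$ is invariant under left multiplication by orthogonal matrices. So Assumption 1 holds conditionally on the Gram matrix of $(X,y)$, and Assumption 2 holds with probability tending to one. The prior may be misspecified. Any other data set can be made to satisfy Assumption 1 by one random rotation, which leaves its posterior unchanged.

**Measuring error.** Let $q$ be the law of an algorithm's output given the data, so that $q$ depends on $O$. Define
$$\mathrm{err}(q)=\sup_{K\ge1}\ \limsup_{N\to\infty}\ \frac1{KD}\,W_2^2\big(\mathbb E_O[q^{\otimes K}],\ \pi^{\otimes K}\big).$$
This compares $K$ runs on the *same* data with $K$ independent posterior draws. It controls marginals conditionally on the data.

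**Lemma 1 (marginals).** *Let $u$ be an independent random unit vector with $\mathbb E[uu^\top]\preceq(\kappa/D)I$. Let $q_u$ and $\pi_u$ be the laws of $u^\top\theta$ under $q$ and $\pi$. Then*
$$\limsup_N\mathbb E\,W_2^2(q_u,\pi_u)\le\kappa\,\mathrm{err}(q).$$

To see this, couple $K$ runs optimally with $K$ posterior draws. Let $\hat q$ and $\hat\pi$ be the empirical laws of their projections on $u$. Since $\mathbb E[\hat q\mid O,u]=q_u$, convexity gives $\mathbb EW_2^2(q_u,\pi_u)\le\mathbb EW_2^2(\hat q,\pi_u)$. The coupling gives $\limsup_N\mathbb EW_2^2(\hat q,\hat\pi)\le\kappa\,\mathrm{err}(q)$. The central moments of $\pi_u$ are bounded, so $\mathbb EW_2^2(\hat\pi,\pi_u)\to0$ as $K\to\infty$, uniformly in $N$ and $u$ (Fournier and Guillin, 2015). The triangle inequality finishes the proof. ∎

Taking $u$ to be a random coordinate vector, $\mathrm{err}(q)=0$ means that all but a vanishing fraction of the marginals are asymptotically correct. This includes their means, variances and non-Gaussian shapes. Taking $u$ along a fresh covariate gives the same for predictions.

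### 2.2 SGD as a Langevin process

All our algorithms have a state $z\in\mathbb R^d$ and take the form
$$z_{t+1}=z_t+\epsilon_t\big[b(z_t)-NB\,\Xi_t\,r(z_t)\big],\qquad \Xi_t=O^\top\big(e_{i_t}e_{i_t}^\top-I/N\big)O.\tag{2}$$
The maps $b:\mathbb R^d\to\mathbb R^d$ and $r:\mathbb R^d\to\mathbb R^N$ and the $d\times N$ matrix $B$ are deterministic. For example, (1) corresponds to
$$b=-G^{-1}\nabla U,\qquad r(\theta)=X_0\theta-y_0,\qquad B=G^{-1}X_0^\top.\tag{3}$$

We compare (2) with the diffusion
$$d\psi=b(\psi)\,d\tau+\sqrt2\,B\,dW,\qquad\psi(0)=z_0.\tag{4}$$
Fix $\delta\in(0,1]$ and group the steps into blocks $j=0,1,\dots$ of length $m=\delta N$. We ignore rounding. Define deterministic times by
$$\tau_0=0,\qquad\tau_{j+1}=\tau_j+2\delta/\sigma_j^2,\qquad\sigma_j^2=\mathbb E|r(\psi(\tau_j))|^2/N.$$

We consider two learning rates in block $j$. The *ideal* rate is $2/(N\sigma_j^2)$. The *self-tuned* rate is
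$$\epsilon_t=\frac{2}{N\max(\hat s_j,1/\Lambda)}.\tag{5}$$
Here $\hat s_0=1$, and $\hat s_j$ is the average of the squared residuals $(Or(z_t))_{i_t}^2$ over block $j-1$. SGD computes these residuals anyway.

**Theorem 1 (diffusion limit).** *Suppose that $b$ and $r$ are $C$-Lipschitz, $\|B\|\le C$, and $|r|^2\ge N/\Lambda$ everywhere. Let $z_0$ be independent of $O$, with Poincaré constant at most $C$ and $\mathbb E[|b(z_0)|^2+|r(z_0)|^2]\le CN$. Use either learning rate, and fix $T$, $\delta$ and $K$. Then $K$ runs of (2), independent given $O$, can be coupled with $K$ independent copies of (4) so that each pair satisfies*
$$\limsup_{N\to\infty}\ \max_{j\le T/\delta}\ \frac1N\,\mathbb E|z_{jm}-\psi(\tau_j)|^2\le C_T\,\delta.$$
*The constant does not depend on $K$ or $\delta$.*

The difficulty is that SGD reuses the data, so its iterates become correlated with $O$. The proof shows that the noise of each new block is nearly orthogonal to every direction in which $O$ has been probed so far. The rotation therefore turns it into a fresh Gaussian vector, and the learning rate cancels its state-dependent length.

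## 3 SGD as Exact Inference

### 3.1 Constant and self-tuned SGD

We begin with the stationary distribution, the object studied by Mandt et al.

**Theorem 2 (constant SGD).** *Suppose that Assumptions 1–3 hold, $R$ is convex, and $\mathbb E_\pi|X\theta-y|^2\ge(1+1/\Lambda)D$. Run (1) with the constant rate*
$$\epsilon^*=\frac2{\mathbb E_\pi|X\theta-y|^2}.\tag{6}$$
*On an event of probability tending to one, it has a unique stationary law $q$ with finite variance. Setting $q=\pi$ off this event, we have $\mathrm{err}(q)=0$. Conversely, any deterministic constant rate $\epsilon$ with these properties satisfies $\epsilon/\epsilon^*\to1$.*

The condition on the residuals is mild. When the data come from the Bayesian model, $|X\theta-y|^2$ at a posterior draw is $\chi^2_N$-distributed, and so it concentrates at $N>D$.

For the proof, change coordinates so that $G=I$. This alters distances and constants by bounded factors. Now $|x_i|^2$ is the squared length of a uniform unit vector projected on $D$ coordinates. By concentration on the sphere, with probability tending to one,
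$$N|x_i|^2=D(1+o(1))\quad\text{uniformly in }i.\tag{7}$$

*Contraction.* Run two chains with the same indices. Their difference $\Delta$ becomes
$$\Delta'=(I-\epsilon^*A)\Delta-\epsilon^*(Nx_ix_i^\top-I)\Delta,$$
where $A$ is an average of Hessians of $U$, so $I\preceq A\preceq CI$. The rate $\epsilon^*$ is of order $1/N$, and $\epsilon^*D\le2\Lambda/(\Lambda+1)$. On the event (7), for large $N$,
$$\mathbb E|\Delta'|^2\le\big[(1-\epsilon^*)^2+\epsilon^{*2}D(1+o(1))\big]|\Delta|^2\le\big(1-\tfrac1{CN}\big)|\Delta|^2.$$
Hence the transition kernel $P$ is a contraction in $W_2$, and has a unique fixed point $q$.

*Exactness.* Start SGD from $\pi$. The diffusion given by (3) and (4) is
$$d\psi=-G^{-1}\nabla U(\psi)\,d\tau+\sqrt{2G^{-1}}\,dW\tag{8}$$
in law, and it preserves $\pi$. The ideal rate therefore equals $\epsilon^*$ in every block. This algorithm does not depend on $\delta$, so Theorem 1 gives $\mathrm{err}(\pi P^{TN})=0$ for each $T$.

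The increment bound (13) in the appendix gives $W_2(\pi,\pi P^N)\le C\sqrt N$. By contraction, $W_2(q,\pi P^{TN})\le Ce^{-T/C}\sqrt N$ on the event (7). Off that event, (13) bounds this distance by $C_T\sqrt N$. Thus $\mathrm{err}(q)\le Ce^{-T/C}$ for every $T$, and it must vanish.

*Converse.* Stationarity of $|\theta|^2$ gives $2\mathbb E_q[\theta^\top\nabla U]=\epsilon\,\mathbb E_q|\hat g|^2$. On the event (7),
$$\mathbb E\big[|\hat g|^2\mid\theta\big]=(1+o(1))D|X\theta-y|^2+O(N+|\theta|^2).$$
Average over the data on this event. Since $\mathrm{err}(q)=0$, the expectations of $\theta^\top\nabla U$, $|X\theta-y|^2$ and $|\theta|^2$ are within $o(N)$ of their posterior values. Integration by parts gives $\mathbb E_\pi[\theta^\top\nabla U]=D$. Hence $2D=(1+o(1))\,\epsilon D\,\mathbb E_\pi|X\theta-y|^2$. ∎

In whitened coordinates, (6) is asymptotically the rule of Mandt et al.: twice the dimension divided by the trace of the noise covariance. The theorem shows that this covariance must be averaged over the posterior. With a flat prior, for example, $\mathbb E_\pi|X\theta-y|^2$ exceeds its value at the optimum by $D$. Measuring the noise at the optimum then gives the wrong answer.

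The rate (6) depends on the posterior that we are trying to compute. Self-tuning removes this circularity, and it does not need convexity.

**Theorem 3 (self-tuned SGD).** *Under Assumptions 1–4, run (1) with the rate (5) from $\theta_0\sim\mathcal N(0,I)$. The law $q_T$ of the iterate after $T$ passes satisfies*
$$\mathrm{err}(q_T)\le Ce^{-T/C}+C_T\,\delta.\tag{9}$$

To prove this, let $\nu_\tau$ be the law of (8) at time $\tau$. We have $|U(\theta)-U(0)|\le C(N+|\theta|^2)$. The differential entropy of $\pi$ is at most $CN$, because its second moment is at most $\Lambda N$. These two facts give $\mathrm{KL}(\nu_0\|\pi)\le CN$.

Along (8),
$$\tfrac d{d\tau}\mathrm{KL}(\nu_\tau\|\pi)=-\mathbb E_{\nu_\tau}\big|G^{-1/2}\nabla\log(\nu_\tau/\pi)\big|^2\le-\tfrac2{\Lambda^2}\mathrm{KL}(\nu_\tau\|\pi).$$
So $W_2^2(\nu_\tau,\pi)\le CNe^{-\tau/C}$. In particular $\sigma_j^2\le C$ for all $j$, and therefore $\tau_{T/\delta}\ge T/C$. Theorem 1 and the triangle inequality give (9). ∎

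Shorter blocks cost no extra gradients. Error $\eta$ is thus reached by taking $T=O(\log(1/\eta))$ and then $\delta$ small enough.

### 3.2 Nesterov momentum in place of a preconditioner

Algorithm (1) stores a $D\times D$ matrix. We can avoid it by evaluating the data gradient at a look-ahead point, as in Nesterov's method:
$$\theta_{t+1}=\theta_t+c\epsilon_tv_t,\qquad v_{t+1}=v_t-c\epsilon_t\Big[Nx_{i_t}\big(x_{i_t}^\top(\theta_t+cv_t)-y_{i_t}\big)+\nabla R(\theta_t)\Big].\tag{10}$$
The momentum has no explicit decay. Instead, the look-ahead creates a mean friction $cGv$. This friction has the same shape as the limiting noise covariance, so the two balance in all directions at once.

**Theorem 4 (linear memory).** *Suppose that Assumptions 1–3 hold and $R$ is convex. Run (10) from $\theta_0=v_0=0$ with $c=(2\Lambda)^{3/2}$ and the rate (5), computed from the look-ahead residuals. Then the law of $\theta_{TN}$ satisfies (9).*

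Here the example indices are the only randomness in the algorithm. Apart from evaluating $\nabla R$, a step costs $O(D)$.

For the proof, note that (10) has the form (2) with $z=(\theta,v)$ and
$$b=c\,(v,\,-\nabla U(\theta)-cGv),\qquad r=X_0(\theta+cv)-y_0,\qquad B=\begin{pmatrix}0\\cX_0^\top\end{pmatrix}.$$
Put $\Gamma=cG$. In the time $s=c\tau$, the diffusion (4) is, in law,
$$d\theta=v\,ds,\qquad dv=-\nabla U(\theta)\,ds-\Gamma v\,ds+\sqrt{2\Gamma}\,dW.$$
This is underdamped Langevin dynamics, and it preserves $\pi\otimes\mathcal N(0,I)$.

Let $(\Delta,w)$ be the difference of two solutions driven by the same noise. Then $\dot\Delta=w$ and $\dot w=-A\Delta-\Gamma w$, where $\Lambda^{-1}I\preceq A\preceq2\Lambda I$. Define
$$\mathcal E=(\Gamma\Delta+w)^\top\Gamma^{-1}(\Gamma\Delta+w)+w^\top\Gamma^{-1}w,$$
which is comparable to $|\Delta|^2+|w|^2$. Our choice of $c$ ensures $\|\Gamma^{-1}A^{1/2}\|\le\frac12$. Therefore
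$$\dot{\mathcal E}=-2\Delta^\top A\Delta-4w^\top\Gamma^{-1}A\Delta-2|w|^2\le-\Delta^\top A\Delta-|w|^2\le-\mathcal E/C.$$
The squared Wasserstein distance to equilibrium is thus at most $CNe^{-\tau/C}$. As before, $\sigma_j^2\le C$ and $\tau_{T/\delta}\ge T/C$, and Theorem 1 gives (9). ∎

### 3.3 Learning hyperparameters

Now let the prior be a normalized density $e^{-R(\theta,\lambda)}$, with $\lambda\in\mathbb R^p$ and $p$ fixed. Empirical Bayes minimizes the scaled negative log marginal likelihood, which up to a constant is
$$F(\lambda)=-\frac1D\log\int e^{-U(\theta,\lambda)}d\theta\ \ge0.$$
Following Mandt et al., we run (1) at the current $\lambda_t$ and simultaneously update
$$\lambda_{t+1}=\lambda_t-\frac{\epsilon_t}D\nabla_\lambda R(\theta_t,\lambda_t).\tag{11}$$

Put $\omega=\sqrt D\,\lambda$. We require that $R$ satisfy Assumption 3 jointly in $(\theta,\omega)$, with $|R(0,0)|\le\Lambda N$. This holds when $R=\sum_kV(\theta_k,\lambda)$ for a fixed $V$ with bounded second derivatives.

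**Theorem 5 (empirical Bayes).** *Suppose in addition that Assumptions 1 and 2 hold, and that each posterior $\pi_\lambda$ satisfies Assumption 4. Run (1) and (11) with the rate (5), from $\theta_0\sim\mathcal N(0,I)$ and $\lambda_0=0$. Then*
$$\limsup_{N\to\infty}\ \frac\delta T\sum_{j<T/\delta}\mathbb E|\nabla F(\lambda_{jm})|^2\le\frac CT+C_T\,\delta.$$

To prove this, apply Theorem 1 to $z=(\theta,\omega)$. The limit consists of (8) together with $d\omega=-\nabla_\omega U\,d\tau$.

Let $(\bar\psi,\bar\omega)$ solve the same equations with the same noise and starting point, except that $d\bar\omega=-\mathbb E[\nabla_\omega U(\bar\psi,\bar\omega)]\,d\tau$. Then $\bar\lambda=\bar\omega/\sqrt D$ is deterministic. Each of the $p$ coordinates of $\nabla_\omega U$ is Lipschitz, so its variance is at most $C_T$ (Appendix A.1). By Grönwall's inequality, the two systems differ by at most $pC_T=o(N)$ in mean square.

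Let $\nu_\tau$ be the law of $\bar\psi(\tau)$, and consider the free energy
$$\Phi(\tau)=\mathbb E_{\nu_\tau}\big[U(\cdot,\bar\lambda)+\log\nu_\tau\big]=\mathrm{KL}(\nu_\tau\|\pi_{\bar\lambda})+D\,F(\bar\lambda).$$
We have $\Phi\ge0$ and $\Phi(0)\le CN$. The Fokker–Planck equation gives
$$-\dot\Phi=\mathbb E_{\nu_\tau}\big|G^{-1/2}\nabla\log(\nu_\tau/\pi_{\bar\lambda})\big|^2+\big|\mathbb E_{\nu_\tau}\nabla_\omega U\big|^2.$$
By Assumption 4, the first term is at least $W_2^2(\nu_\tau,\pi_{\bar\lambda})/C$. It therefore dominates $|\mathbb E_{\nu_\tau}\nabla_\omega U-\mathbb E_{\pi_{\bar\lambda}}\nabla_\omega U|^2/C$. Differentiating $F$ gives $\mathbb E_{\pi_\lambda}\nabla_\omega U=\sqrt D\,\nabla F(\lambda)$. So $-\dot\Phi\ge D|\nabla F(\bar\lambda)|^2/C$, and
$$\int_0^\infty|\nabla F(\bar\lambda(\tau))|^2d\tau\le C.\tag{12}$$

Since $\mathrm{KL}(\nu_\tau\|\pi_{\bar\lambda})\le\Phi(0)$, we have $\sigma_j^2\le C$ for $j\le T/\delta$ and large $N$. The gaps $\tau_{j+1}-\tau_j$ then lie in $[\delta/C,C\delta]$. The Hessian $\nabla^2F=\mathbb E_{\pi_\lambda}\nabla_\omega^2U-\mathrm{Cov}_{\pi_\lambda}(\nabla_\omega U)$ is bounded by the Poincaré inequality, and $\bar\lambda$ moves with speed at most $C_T$. Hence (12) bounds the average of $|\nabla F(\bar\lambda(\tau_j))|^2$ by $C/T+C_T\delta^2$.

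Finally, Theorem 1 gives $\mathbb E|\lambda_{jm}-\bar\lambda(\tau_j)|^2\le C_T\delta+o(1)$. Since $\nabla F$ is Lipschitz, the claim follows. ∎

## 4 Gaussian Posteriors at Finite Sample Size

For a Gaussian posterior, measuring the noise along the iterates gives exact moments without any limit or rotation. In this section we drop Assumptions 1–4.

Let $\pi=\mathcal N(\hat\theta,A^{-1})$. Let the stochastic gradients be independent copies of $\hat g(\theta)=\hat A(\theta-\hat\theta)+\zeta$, where $\hat A$ is symmetric, $\mathbb E\hat A=A$, $\mathbb E\zeta=0$, and second moments are finite. Assume $C_0=\mathbb E[\zeta\zeta^\top]\succ0$. This allows $D>N$ if the prior is subsampled as $D$ extra observations.

**Theorem 6 (exact moments).** *There is exactly one $H\succ0$ for which $\theta\leftarrow\theta-H\hat g(\theta)$ has a stationary law $q$ with finite variance and*
$$H=2\big(\mathbb E_q[\hat g\hat g^\top]\big)^{-1}.$$
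*For this $H$, SGD is mean-square stable, and $q$ has exactly the posterior mean and covariance.*

For uniqueness, note that any such $q$ has mean $\hat\theta$. Its covariance $\Sigma$ satisfies
$$HA\Sigma+\Sigma AH=H\,\mathbb E_q[\hat g\hat g^\top]\,H=2H.$$
The matrix $HA$ has positive eigenvalues, so the only solution is $\Sigma=A^{-1}$. Hence $H=2(C_0+\mathbb E[\hat AA^{-1}\hat A])^{-1}$.

For existence, take this $H$ and set $\mathcal T(S)=\mathbb E[(I-H\hat A)S(I-H\hat A)^\top]$. Expanding gives
$$\mathcal T(A^{-1})=A^{-1}-HC_0H\preceq(1-\kappa)A^{-1}$$
for some $\kappa>0$. The map $\mathcal T$ preserves the semidefinite order, so its powers decay geometrically. SGD is therefore mean-square stable and has a unique stationary law. Its covariance is the unique solution of $\Sigma=\mathcal T(\Sigma)+HC_0H$, namely $A^{-1}$. It follows that $\mathbb E_q[\hat g\hat g^\top]=2H^{-1}$. ∎

The log-joint of a linear-Gaussian model is quadratic in $\theta$. An expectation-maximization (EM) update computed from $q$ is therefore the exact EM update, whichever hyperparameters are being learned.

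**An example.** Observe each coordinate $n=N/D$ times, with a flat prior. Suppose that each group's mean squared residual equals its expected value $1-1/n$. With batch size one and $H=hI$, the stationary covariance $sI$ solves $2s=hN(1-1/n+s)$.

Theorem 6 selects $h=2/(Nn)$, which gives the posterior variance $s=1/n$. Using the noise at the optimum gives $h=2/(N(n-1))$. This inflates the variance by $(N-D)/(N-2D)$, and makes it infinite at $N=2D$.

## 5 Related Work

**SGD as a sampler.** The tuning rules and the joint hyperparameter updates are due to Mandt et al. (2016, 2017). Their journal version already estimates the noise online, although its analysis treats the covariance as constant. Negrea et al. (2022) prove an Ornstein–Uhlenbeck limit in fixed dimension, and Wang et al. (2026) give quantitative Gaussian approximations for small steps. Our limits are not Gaussian. To our knowledge, Theorems 2–5 are the first exactness guarantees for SGD without injected noise when the posterior is non-Gaussian and $D$ is proportional to $N$.

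Exact finite-step covariance equations appear in Liu et al. (2021) and Ziyin et al. (2022), and the stationarity identities we use appear in Yaida (2019). Theorem 6 is a short consequence of such identities. Its contribution is that self-consistency alone forces both exactness and stability.

**High-dimensional dynamics.** The closest technical work is by Paquette et al. (2021, 2022). They analyze multi-pass SGD for least squares, first under left-orthogonal invariance. They show that quadratic statistics follow a diffusion whose noise covariance is proportional to the loss times the Hessian. Theorem 1 has the same noise model, but couples the trajectories and allows any Lipschitz drift.

Dynamical mean-field theory describes SGD through low-dimensional equations with memory (Gerbelot et al., 2024; Fan and Wang, 2026). Fan and Wang find that SGD and its diffusion approximation have the same limit for linear models, but not in general. Our Haar conditioning is borrowed from the analysis of message passing (Rangan et al., 2019).

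**Scalable MCMC.** Stochastic gradient MCMC injects Gaussian noise (Welling and Teh, 2011; Ahn et al., 2012). Recent results bound its bias (Paulin and Whalley, 2026) or attain high accuracy (Chen et al., 2026) for far more general targets than ours. Matching friction to gradient noise goes back to Chen et al. (2014). Shi et al. (2022) explain Nesterov's look-ahead as Hessian damping. Theorem 4 combines these two ideas. The free-energy argument in Theorem 5 follows work on Langevin versions of EM (Kuntz et al., 2023; Fan et al., 2023).

## 6 Conclusions

In high-dimensional linear regression with Gaussian designs, minibatch noise alone suffices for asymptotically exact marginal inference and for empirical Bayes. The tuning needs only a running training loss, and a look-ahead step removes the need for a dense preconditioner.

We do not claim that the joint law given the data is close to the posterior in KL divergence. Rates in $N$, general designs and $D\ge N$ remain open for non-Gaussian priors. Non-Gaussian likelihoods need a different argument, since rotating the data then changes the posterior.

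## Appendix A: Proof of Theorem 1

Limits are taken as $N\to\infty$ with $T$, $\delta$ and $K$ fixed. Write $a_j=N\epsilon_t$ for $t$ in block $j$, and put
$$\bar a_j=2/\sigma_j^2,\qquad h_j=\tau_{j+1}-\tau_j=\delta\bar a_j,\qquad\psi_j=\psi(\tau_j).$$
Both $a_j$ and $\bar a_j$ lie in $[0,2\Lambda]$, so $\tau_j\le2\Lambda T$.

### A.1 Preliminary bounds

Given $O$, the matrix $\Xi_t$ has mean zero, and $\mathbb E|\Xi_tu|^2\le|u|^2/N$ for every fixed $u$. Orthogonality of martingale increments and Grönwall's inequality give
$$\mathbb E\big[|z_t-z_s|^2\mid O\big]\le C_T(t-s),\qquad0\le s\le t\le TN.\tag{13}$$
In the same way, $\mathbb E|\psi(\tau)-\psi(\tau')|^2\le C_TN|\tau-\tau'|$. This implies $\sigma_j\le C_T$ and $|\sigma_j-\sigma_{j-1}|^2\le C_T\delta$.

By Grönwall's inequality again, $\psi(\tau)$ is $C_T$-Lipschitz as a function of $z_0$ and of the Brownian path in the Cameron–Martin norm. The Poincaré inequality tensorizes, so the law of $\psi(\tau)$ has Poincaré constant at most $C_T$. Lipschitz functions of $\psi(\tau)$ therefore have second and fourth central moments at most $C_T$. The same argument applies to deterministic time-dependent Lipschitz drifts. In particular,
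$$|r(\psi_j)|/\sqrt N-\sigma_j\to0\quad\text{in }L^4.\tag{14}$$

### A.2 Revealing the rotation

We use the following consequence of Haar invariance (Rangan et al., 2019). Reveal finitely many vectors $Ou$ or $O^\top w$, where each query depends only on earlier answers and on randomness independent of $O$. The answers determine $O$ on a subspace $\mathcal U$, with image $\mathcal V$. Conditionally on this history, $O$ restricts to a uniformly distributed isometry from $\mathcal U^\perp$ onto $\mathcal V^\perp$.

We will make at most $2KT/\delta$ queries, so these subspaces have bounded dimension. Let $P_{\mathcal V}$ be the orthogonal projection on $\mathcal V$, and set $\kappa=\max_i|P_{\mathcal V}e_i|$. Call $\mathcal V$ *flat* if $\kappa\to0$ in probability. Every $\rho\in\mathcal V$ satisfies $\|\rho\|_\infty\le\kappa|\rho|$. Adjoining a unit vector $w\perp\mathcal V$ increases $\kappa^2$ by at most $\|w\|_\infty^2$.

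### A.3 Constructing the Brownian motion

We build $\psi$ one block at a time. The SGD iterates are not part of the history. Suppose that $\psi_j$ has been built from the history and that $\mathcal V$ is flat.

*First, query $\rho=Or(\psi_j)$.* If this enlarges $\mathcal V$, the new unit vector is uniform on the sphere of $\mathcal V^\perp$. Each of its coordinates has fourth moment at most $3/(N-\dim\mathcal V)^2$. So $\mathcal V$ stays flat, and it now contains $\rho$.

*Second, reveal the indices of block $j$.* Let $n_i$ count the occurrences of index $i$, and define $w_j\in\mathbb R^N$ by $(w_j)_i=(n_i-\delta)\rho_i$. Then
$$\sum_{t\in\text{block }j}\Xi_t\,r(\psi_j)=O^\top w_j.$$
The counts are exchangeable and independent of the earlier history. Any two of them converge, with all moments, to independent Poisson$(\delta)$ variables. For a fixed polynomial $\varphi$, the conditional variance of $\sum_i\varphi(n_i)\rho_i^2/|\rho|^2$ is therefore $O(\kappa^2)+o(1)$. Taking $\varphi(n)=n$ and $\varphi(n)=(n-\delta)^2$ gives
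$$\sum_in_i\rho_i^2=(\delta+o_P(1))|\rho|^2,\qquad|w_j|^2=(\delta+o_P(1))|\rho|^2.\tag{15}$$

Conditionally, $w_j$ has mean zero and covariance at most $\delta\,\mathrm{diag}(\rho_i^2)$. Hence
$$\mathbb E|P_{\mathcal V}w_j|^2\le\delta\kappa^2|\rho|^2.$$
The counts have bounded fourth moments, so also $\mathbb E\|w_j\|_\infty^4\le C\sum_i\rho_i^4\le C\kappa^2|\rho|^4$. Thus $|P_{\mathcal V}w_j|$ and $\|w_j\|_\infty$ are both $o_P(|\rho|)$. Together with (15), this shows that adjoining $w_j$ keeps $\mathcal V$ flat.

*Third, query $O^\top w_j$.* With $\mathcal U$ and $\mathcal V$ denoting the subspaces before this query,
$$O^\top w_j=O^\top P_{\mathcal V}w_j+|P_{\mathcal V^\perp}w_j|\,\xi,$$
where $\xi$ is conditionally uniform on the unit sphere of $\mathcal U^\perp$. If $w_j\in\mathcal V$, draw $\xi$ separately. Take an independent $\zeta\sim\mathcal N(0,I_N)$ and set
$$Z_j=P_{\mathcal U}\zeta+|P_{\mathcal U^\perp}\zeta|\,\xi.$$
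Given the history before this query, $Z_j$ is standard normal. Moreover $|Z_j-\sqrt N\xi|=O_P(1)$.

By (14) and (15), $|O^\top w_j-\sqrt\delta\,\sigma_jZ_j|=o_P(\sqrt N)$. Both vectors have norms with fourth moments $O(N^2)$, so
$$\mathbb E\big|O^\top w_j-\sqrt\delta\,\sigma_jZ_j\big|^2=o(N).\tag{16}$$

Define $W(\tau_{j+1})-W(\tau_j)=-\sqrt{h_j}\,Z_j$, and fill in the interval with an independent Brownian bridge. This determines $\psi_{j+1}$ and completes the induction.

For $K$ runs, repeat the construction while keeping the accumulated history. Each $Z_j$ is independent of everything revealed before it, so the $K$ diffusions are independent.

### A.4 Comparing the two processes

Fix one run and let $E_j=\mathbb E|z_{jm}-\psi_j|^2/N$, so that $E_0=0$.

We first control the self-tuned rate. Let $\tilde s_j$ be defined like $\hat s_j$, with $\psi_{j-1}$ in place of $z_t$. The index $i_t$ is independent of $O$, of $z_t$, and of the value of $\psi$ at the start of its block. The triangle inequality in $\mathbb R^m$ and (13) therefore give
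$$\mathbb E\big(\sqrt{\hat s_j}-\sqrt{\tilde s_j}\big)^2\le\frac1{mN}\sum_{t\in\text{block }j-1}\mathbb E|r(z_t)-r(\psi_{j-1})|^2\le C_T(E_{j-1}+\delta).$$
By (14), (15) and bounded fourth moments, $\sqrt{\tilde s_j}-\sigma_{j-1}\to0$ in $L^2$. The map $s\mapsto2/\max(s^2,1/\Lambda)$ is Lipschitz, and $\sigma_j^2\ge1/\Lambda$. So for $j\ge1$,
$$\mathbb E(a_j-\bar a_j)^2\le C_T(E_{j-1}+\delta)+o(1).$$
For the ideal rate, the left side is zero.

Let $f$ be either $b$ or $r$. By A.1, $|f(\psi_j)|$ has mean at most $C_T\sqrt N$ and variance at most $C_T$. The rates are bounded, so
$$\mathbb E\big[(a_j-\bar a_j)^2|f(\psi_j)|^2\big]\le C_TN\,\mathbb E(a_j-\bar a_j)^2+C_T.$$
For $t$ in block $j\ge1$, we obtain
$$\tfrac1N\mathbb E|a_jf(z_t)-\bar a_jf(\psi_j)|^2\le C_T(E_j+E_{j-1}+\delta)+o(1).\tag{17}$$
In block $0$, the left side is at most $C_T$.

Since $\sqrt{2h_j}=\bar a_j\sqrt\delta\,\sigma_j$, subtracting (4) from (2) gives $z_{Jm}-\psi_J=S_1-BS_2-BS_3$, where
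$$S_1=\sum_{j<J}\Big[\frac{a_j}N\sum_{t\in\text{block }j}b(z_t)-\int_{\tau_j}^{\tau_{j+1}}b(\psi)\,d\tau\Big],$$
$$S_2=\sum_{j<J}\ \sum_{t\in\text{block }j}\Xi_t\big[a_jr(z_t)-\bar a_jr(\psi_j)\big],\qquad S_3=\sum_{j<J}\bar a_j\big(O^\top w_j-\sqrt\delta\,\sigma_jZ_j\big).$$

We bound $S_1$ by the Cauchy–Schwarz inequality, (17) and the increment bound for $\psi$. The sum $S_2$ is a martingale in the filtration generated by $O$, the starting points, the auxiliary variables and the successive indices. We bound it using $\mathbb E|\Xi_tu|^2\le|u|^2/N$ and (17). By (16), $\mathbb E|S_3|^2=o(N)$. For $J\le T/\delta$, these bounds combine to
$$E_J\le C_T\,\delta\sum_{j<J}E_j+C_T\,\delta+o(1).$$
The discrete Grönwall inequality gives $E_J\le C_T\delta+o(1)$. ∎
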